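# Ordering extreme value indices in large panels: the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the ordered extreme value indices (EVIs) of a panel, or equivalently their cross-sectional distribution, can be estimated when no group structure is assumed. The panel has $N$ independent units with $T$ i.i.d. observations each. The EVIs lie in a known compact subinterval of $(0,\infty)$, and the tails obey a uniform second-order bound with exponent $\beta$. For all $N\le e^T$, the minimax risk in each Wasserstein distance of finite order is, up to constants,
$$T^{-\beta/(2\beta+1)}\Lambda^{-(\beta+1)/(2\beta+1)},\qquad \Lambda=\max\{1,\log(NT^{-\beta/(2\beta+1)})\}.$$
Sorting individual estimates is therefore suboptimal once $N/T^{\beta/(2\beta+1)}\to\infty$. If in addition $N$ is at most polynomial in $T$, so is every method that uses one Hill estimate per unit at deterministic thresholds, including every deconvolution of such estimates. The optimal estimator combines exceedance counts at many thresholds through a Lagrange series. Given only a lower bound on $\beta$, a data-driven version attains the rate with probability tending to one if $N/(\log T)^2\to\infty$. When groups of comparable size exist, the method can count them at gaps too small for individual classification.

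***Keywords:*** extreme value index, large panels, minimax rate, Wasserstein distance, threshold selection

## 1 Introduction

Heavy-tailed data often come in panels whose units have different extreme value indices (EVIs). Existing methods impose structure on these differences. The indices may be equal (Chen et al., 2022; Daouia et al., 2024), vary smoothly (de Haan and Zhou, 2021), or follow a mixed effects model (Momoki and Yoshida, 2026). Chen and Zhou (2024) test whether they are equal.

Wang, Cai, Lin and Schaumburg (2025) assume latent groups. They sort the individual Hill estimates, segment the sorted sequence, and use the result to ask whether the EVIs of European rainfall have become more dispersed. Their theory takes the number of groups as known and assumes that the estimates come out in the correct order. They also observe that noise makes the sorted estimates look like a trend, even when the true sequence is a step function.

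The object behind that analysis is the ordered sequence $\gamma_{(1)}\le\dots\le\gamma_{(N)}$. It determines whether there are groups, how many there are, and how dispersed the tails are. In this paper, we ask how well it can be learned without assuming groups or a correct ordering.

We consider independent units whose tails satisfy a uniform second-order bound with exponent $\beta$. One unit with $T$ observations reveals its EVI to accuracy $T^{-\beta/(2\beta+1)}$ (Hall and Welsh, 1984; Drees, 2001), and sorted estimates inherit this accuracy. We prove that, for $N\le e^T$, the minimax rate for the ordered sequence is
$$r_{N,T}=\big(T\Lambda^{1+1/\beta}\big)^{-\beta/(2\beta+1)},\qquad \Lambda=\max\{1,\log(NT^{-\beta/(2\beta+1)})\}.\tag{1.1}$$
The cross-section thus multiplies the effective length of every series by $\Lambda^{1+1/\beta}$. For $N\asymp T^b$ with $b>\beta/(2\beta+1)$, the worst-case errors compare as follows.

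| Method | Error divided by $T^{-\beta/(2\beta+1)}$ |
|---|---|
| Sorted individual estimates | at least of order $1$ |
| Any use of one Hill estimate per unit, with deterministic thresholds | at least of order $(\log N)^{-\beta/(2\beta+1)}$ |
| Optimal | exactly of order $(\log N)^{-(\beta+1)/(2\beta+1)}$ |

The difference is largest for small $\beta$, where tail estimation is hardest. There, deconvolving the Hill estimates gains almost nothing, whereas the optimal method gains almost a full factor $\log N$.

The obstacle is that every unit has its own unknown bias, which deconvolution cannot remove. With one threshold, this bias must be smaller than the desired resolution. Our construction tolerates a bias that is $\Lambda$ times larger. We encode the EVI as the pole of a generating function of exceedance probabilities and expand a smoothed indicator of the EVI in a Lagrange series. The truncated series is a polynomial in these probabilities, so it has an unbiased estimator. No second-order parameter is estimated.

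Our work is also related to the literature on populations of parameters. For binomial units, Tian et al. (2017) and Vinayak et al. (2019) obtain Wasserstein rates, the latter including $(T\log N)^{-1/2}$, which is the formal limit of (1.1) as $\beta\to\infty$ in wide panels. Lee and Kennedy (2026) treat smooth populations, and Rigollet and Weed (2019) recover a sorted vector under known additive noise. In these models the parameter determines the law of the unit, whereas here each unit has an infinite-dimensional nuisance parameter. We borrow unbiased polynomial estimation and moment-matching priors from Lepski et al. (1999) and Cai and Low (2011), and localization by a pilot estimate from Han et al. (2018). Within extreme value theory, Chen et al. (2025) recover an unknown number of groups under arbitrary cross-sectional dependence, but their conditions require $N=o(T^{\Delta})$ for a relative gap $\Delta$. We know of no earlier minimax theory for the distribution of EVIs.

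Section 2 presents the estimator and the minimax theory. Section 3 treats the choice of the threshold and of the number of groups, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 The estimation framework and minimax theory

We observe $\{Z_{i,t}:i\le N,\ t\le T\}$, with order statistics $Z_{i,(1)}\le\dots\le Z_{i,(T)}$. Fix a known interval $I=[\gamma_-,\gamma_+]$ with $0<\gamma_-<\gamma_+$, and constants $\beta,L>0$ and $s_0\in(0,1)$. Write $\bar F=1-F$.

**Assumption 1** (Sampling). *The observations are independent, and those of unit $i$ have a continuous distribution function $F_i$.*

**Assumption 2** (Second-order bound). *For each $i$ there is a $\gamma_i\in I$ with the following property. Whenever $\bar F_i(t)\le s_0$, we have $t>0$, $\bar F_i(t)>0$ and*
$$\left|x^{1/\gamma_i}\frac{\bar F_i(tx)}{\bar F_i(t)}-1\right|\le L\bar F_i(t)^\beta,\qquad x\ge1.\tag{2.1}$$

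This is a scale-free version of the class of Hall and Welsh (1984). A distribution satisfying the usual second-order condition with parameter $\rho<-\beta$ obeys (2.1) for suitable $L$ and $s_0$. For Burr and Student distributions one may take $\beta=|\rho|$. Scales and second-order terms may differ across units.

Let $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_N)$. For $1\le p<\infty$, our loss is
$$W_p(\boldsymbol x,\boldsymbol\gamma)=\Big(\frac1N\sum_{j=1}^N|x_{(j)}-\gamma_{(j)}|^p\Big)^{1/p},$$
the Wasserstein distance between the two empirical distributions. Suprema of risks run over all panels satisfying Assumptions 1 and 2.

### 2.1 Estimating the ordered EVIs

Fix a distribution function $\Phi$ that has moments of all orders and whose characteristic function vanishes outside $[-1,1]$. For example, its density may be proportional to the squared modulus of the Fourier transform of a smooth function supported in $[-1/2,1/2]$. By Fourier inversion, $\Phi$ extends to an entire function with
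$$|\Phi(x+\mathrm iy)|\le e^{|y|}.\tag{2.2}$$

Let $\beta_0\in(0,1]$ be a known lower bound on $\beta$. Let $a>0$ be a sufficiently small constant depending only on $I$ and $\beta_0$. For an integer $K\in[1/a,T/4]$, put
$$\lambda_K=\min\big\{\max(1,\log(N/\sqrt K)),\,aK\big\},\qquad \delta_K=\sqrt{\lambda_K/K},\qquad r_K=\delta_K/\lambda_K.$$
Both $\delta_K$ and $r_K$ are nonincreasing in $K$. Dropping the subscript, we have $\lambda\ge1$ and $\delta^2\le a$. Set
$$M=e^{a\lambda},\qquad J=\lceil a^2\lambda\rceil,\qquad \Omega=a^3\lambda/\delta .$$
We write $[w^n]f$ for the coefficient of $w^n$ in a power series $f$.

**Step 1 (Localizing).** Let $g_i$ be the projection onto $I$ of $\log(Z_{i,(T-K)}/Z_{i,(T-2K)})/\log2$, with $g_i=\gamma_-$ if $Z_{i,(T-2K)}\le0$. For $j=1,\dots,J$, let $n_{i,j}$ count how many of the $K$ largest observations of unit $i$ exceed $Z_{i,(T-K)}e^{jg_i}$.

**Step 2 (Estimating a smoothed indicator).** For variables $\pi_1,\pi_2,\dots$, define the formal power series
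$$V(w)=1+\sum_{j\ge1}e^j\pi_jw^j,\qquad \eta(\zeta)=-\sum_{n\ge1}\frac{\zeta^n}{n}[w^n]\Big(w+\frac1{V(w)}\Big)^n,\qquad \Gamma_i(\zeta)=\frac{g_i}{1-\eta(\zeta)}.\tag{2.3}$$
We shall show that $\Gamma_i(1)=\gamma_i$ exactly when the $\pi_j$ are the conditional exceedance probabilities of Step 1 and the pilot is accurate. For real $x$, let
$$P_{i,x}(\pi_1,\dots,\pi_J)=\sum_{n=0}^J[\zeta^n]\,\Phi\big(\Omega(x-\Gamma_i(\zeta))\big).\tag{2.4}$$
The coefficient of $\zeta^n$ involves only monomials $\pi_{j_1}\cdots\pi_{j_m}$ with $j_1+\dots+j_m\le n$. Hence $P_{i,x}$ is a polynomial of degree at most $J$, with at most $2^J$ monomials. Define $U_i(x)$ by making in $P_{i,x}$ the substitutions
$$\pi_{j_1}\cdots\pi_{j_m}\ \longmapsto\ \prod_{l=1}^m\frac{n_{i,j_l}-l+1}{K-l+1},\qquad j_1\ge\dots\ge j_m.\tag{2.5}$$
If $|x-g_i|\le\delta/a$, let $\Psi_i(x)$ be the projection of $U_i(x)$ onto $[-M,M]$. Otherwise let $\Psi_i(x)=\mathbb 1\{x>g_i\}$.

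**Step 3 (Averaging and inverting).** Put $\hat F=N^{-1}\sum_i\Psi_i$ and invert it by rearrangement, as in Chernozhukov et al. (2010):
$$\hat Q(u)=\gamma_-+\int_I\mathbb 1\{\hat F(x)<u\}\,dx,\qquad \tilde\gamma_j=N\int_{(j-1)/N}^{j/N}\hat Q(u)\,du.\tag{2.6}$$
Let $\hat\gamma_j$ be the projection of $\tilde\gamma_j$ onto $[g_{(j)}-\delta/a,\ g_{(j)}+\delta/a]$, where the $g_{(j)}$ are the sorted pilots. Our estimator is the nondecreasing vector $\hat{\boldsymbol\gamma}(K)=(\hat\gamma_1,\dots,\hat\gamma_N)\in I^N$.

### 2.2 Minimax theory

**Assumption 3** (Conditions on $K$). *We have $1/a\le K\le s_0T/4$ and $L(4K/T)^\beta\le\delta_K$.*

Assumption 3 compares the bias at the base threshold with $\delta_K$, although the accuracy attained will be $\delta_K/\lambda_K$. If it holds for $K$, it holds for every smaller $K\ge1/a$.

Let $\mathcal G_i$ be generated by $Z_{i,(1)},\dots,Z_{i,(T-K)}$, and define the $\mathcal G_i$-measurable events
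$$\mathcal E_i(\varepsilon)=\Big\{\Big|\frac{T\bar F_i(Z_{i,(T-lK)})}{lK}-1\Big|\le\varepsilon\ \text{ for }l=1,2\Big\},\qquad \mathcal E_i=\mathcal E_i(\delta).$$
In the next two results, the constants depend only on $I$, $\beta_0$, $\Phi$ and $p$.

**Lemma 1.** *Under Assumptions 1–3, on $\mathcal E_i$ and for every real $x$,*
$$\big|\mathbb E[U_i(x)\mid\mathcal G_i]-\Phi(\Omega(x-\gamma_i))\big|\le Ce^{-c\lambda},\qquad \mathbb E[U_i(x)^2\mid\mathcal G_i]\le Ce^{a\lambda/2}.$$

A single unit therefore gives an almost unbiased answer to the question whether $\gamma_i\le x$, at resolution $1/\Omega\asymp r_K$. The answer is very noisy, but there are enough units to average the noise away.

**Proposition 1.** *Under Assumptions 1–3, there are constants $C_*$ and $C$ such that*
$$\mathbb E\,W_p(\hat{\boldsymbol\gamma}(K),\boldsymbol\gamma)\le C_*r_K,\qquad P\big(W_p(\hat{\boldsymbol\gamma}(K),\boldsymbol\gamma)>C_*r_K\big)\le CN^{-1/2}.$$

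**Theorem 1** (Minimax rate). *Let $1\le p<\infty$. There are $c,C>0$, depending only on $(I,\beta,L,s_0,p)$, such that for all $T\ge1$ and $1\le N\le e^T$,*
$$c\,r_{N,T}\le\inf_{\hat{\boldsymbol\gamma}}\sup\mathbb E\,W_p(\hat{\boldsymbol\gamma},\boldsymbol\gamma)\le C\,r_{N,T}.$$
*For $T$ above a constant, the upper bound is attained by $\hat{\boldsymbol\gamma}(K)$ with a suitable $K\asymp T^{2\beta/(2\beta+1)}\Lambda^{1/(2\beta+1)}$. Moreover, every estimator satisfies $\sup P(W_1(\hat{\boldsymbol\gamma},\boldsymbol\gamma)\ge c\,r_{N,T})\ge1/7$.*

The cross-section starts to help when $N$ exceeds $T^{\beta/(2\beta+1)}$, which is always below $\sqrt T$. The rainfall panel of Wang et al. (2025), with $N=4735$ and $T$ near $3000$, is well past this boundary.

The upper bound tolerates local cross-sectional dependence. Suppose that each unit's sample is pairwise independent of all but at most $N_0$ of the samples, its own included. Then the upper bound holds with $N/N_0$ in place of $N$ in $\lambda_K$ and $\Lambda$; see (A.3).

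The next theorem shows that the usual building blocks cannot reach (1.1).

**Theorem 2** (Limits of individual estimates).

*(a) If the same estimator is applied separately to every unit and the results are sorted, then $\sup\mathbb E\,W_1\ge c\,T^{-\beta/(2\beta+1)}$.*

*(b) Fix $b>0$. Let $N\le T^b$, and let $k_1,\dots,k_N\in\{1,\dots,T-1\}$ be deterministic. For all sufficiently large $T$, every estimator that depends on the data only through the Hill (1975) estimates $\hat\gamma_i^H(k_i)$, $i\le N$, satisfies*
$$\sup\mathbb E\,W_1\ge c\,(T\Lambda)^{-\beta/(2\beta+1)}=c\,\Lambda^{1/(2\beta+1)}r_{N,T}.$$
*The constant $c$ and the required size of $T$ depend only on $(I,\beta,L,s_0,b)$.*

The gain in Theorem 1 does not extend to the two ends of the ordering, which become harder to estimate as the panel widens.

**Proposition 2** (Extreme ranks). *Under Assumptions 1 and 2, for $N\le e^T$, the minimax mean absolute error for $\gamma_{(N)}$, and that for $\gamma_{(1)}$, is of order $(\log(eN)/T)^{\beta/(2\beta+1)}$.*

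## 3 Determining the threshold and the number of groups

The value of $K$ in Theorem 1 depends on $\beta$. We select it by the method of Lepski (1990), applied to the whole ordered vector. Let $\mathcal K$ be the set of powers of two in $[1/a,T/4]$, and define
$$\hat K=\max\big\{K\in\mathcal K:\ W_p(\hat{\boldsymbol\gamma}(K),\hat{\boldsymbol\gamma}(K'))\le2C_*r_{K'}\text{ for all }K'\in\mathcal K,\ K'\le K\big\}.$$
If $\mathcal K$ is empty, use any fixed vector in $I^N$ as the estimate. The rule does not involve $\beta$, $L$ or $s_0$.

**Theorem 3** (Data-driven threshold). *Let Assumptions 1 and 2 hold with $\beta\ge\beta_0$, and let $N\le e^T$. There is a $C$, depending only on $(I,\beta_0,\beta,L,s_0,\Phi,p)$, such that*
$$P\big(W_p(\hat{\boldsymbol\gamma}(\hat K),\boldsymbol\gamma)>C\,r_{N,T}\big)\le C\,N^{-1/2}\log T.$$

For one sample, not knowing $\beta$ costs a power of $\log\log T$ (Carpentier and Kim, 2015). Here it costs nothing in rate when $N/(\log T)^2\to\infty$.

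Proposition 1 also gives a guarantee for a rule of elbow type, a question that Wang et al. (2025) leave open. Let $S_G(\boldsymbol x)$ be the smallest $W_2$ distance from $\boldsymbol x$ to a vector with at most $G$ distinct entries. Then $NS_G(\boldsymbol x)^2$ is the minimized sum of squares in their segmentation step. With $p=2$, put
$$\hat G=\min\{G:S_G(\hat{\boldsymbol\gamma}(K))\le C_*r_K\}.$$

**Corollary 1** (Number of groups). *Let Assumptions 1–3 hold, and let $\boldsymbol\gamma$ take $G_0$ distinct values. With probability at least $1-CN^{-1/2}$, we have $\hat G\le G_0$. On the same event, $\hat G=G_0$ if every group has at least $\varpi N$ members and all gaps between group values exceed $4C_*r_K/\sqrt\varpi$.*

For fixed $\varpi$ and $K$ as in Theorem 1, gaps of order $r_{N,T}$ suffice. If $\Lambda\to\infty$, such gaps are $o(T^{-\beta/(2\beta+1)})$. In the worst case, the membership of a given unit then cannot be determined asymptotically better than by guessing, as (B.1) shows with $h$ of order $u^{1/\beta}$. We do not claim that this gap is the smallest possible for fixed $G_0$.

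## 4 Conclusion

We determined the minimax rate for the ordered EVIs of independent heavy-tailed units, under a uniform second-order bound and for all $N\le e^T$. The cross-section helps even if no two units share an EVI. The gain is a specific power of a logarithm. In panels of polynomial width, obtaining it in full requires more from each unit than one Hill estimate at a deterministic threshold.

Our results concern rates. We have not calibrated the constants $a$ and $C_*$ or examined finite-sample performance. These tasks, and the treatment of serial dependence, remain for future work.

## A Proofs of main results

Lemma 1 and Lemmas B.1–B.4 are proved in Appendix B. The constants $c,C$ may change from line to line. We take $a\le\min\{1/12,1/(16\gamma_+)\}$ and small enough for Lemma 1.

**Proof of Proposition 1.**

*Part I. A deterministic bound.* Let $X$ have distribution $\Phi$, and put $F^\circ(x)=N^{-1}\sum_i\Phi(\Omega(x-\gamma_i))$. Define $Q^\circ$ and $\gamma_j^\circ$ from $F^\circ$ as in (2.6). Then $Q^\circ$ is the quantile function of the projection onto $I$ of $\gamma_\iota+X/\Omega$, where $\iota$ is an independent uniform index. The quantile coupling minimizes convex costs of the difference. Together with Jensen's inequality, this gives $W_p(\boldsymbol\gamma^\circ,\boldsymbol\gamma)\le C/\Omega$. By Fubini's theorem,
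$$\frac1N\sum_j|\tilde\gamma_j-\gamma_j^\circ|\le\int_0^1|\hat Q-Q^\circ|\le\int_I|\hat F-F^\circ|.$$
The projection in Step 3 is a contraction onto an interval of length $2\delta/a$. Hence
$$|\hat\gamma_j-\gamma_{(j)}|\le\min\{|\tilde\gamma_j-\gamma_j^\circ|,2\delta/a\}+|\gamma_j^\circ-\gamma_{(j)}|+\big(|g_{(j)}-\gamma_{(j)}|-\delta/a\big)_+.$$
Using the optimality of the sorted coupling once more for the last term, we obtain
$$W_p(\hat{\boldsymbol\gamma}(K),\boldsymbol\gamma)\le Cr_K+C\delta(D_1+D_2)^{1/p},\tag{A.1}$$
where
$$D_1=\frac1\delta\int_I|\hat F-F^\circ|,\qquad D_2=\frac1N\sum_i\Big(\frac{|g_i-\gamma_i|}\delta-\frac1a\Big)_+^p.$$

*Part II. Expectations.* On $\mathcal E_i$, Lemma B.1 gives $|g_i-\gamma_i|\le\delta/(2a)$. The same lemma then gives $\mathbb ED_2\le Ce^{-\lambda/6}$ and $\operatorname{Var}D_2\le C/N$.

Put $\epsilon_i(x)=\Psi_i(x)-\Phi(\Omega(x-\gamma_i))$, and let $\|\cdot\|_1$ be the norm of $L^1(I)$. Splitting the integral at the window $|x-g_i|\le\delta/a$ shows that always
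$$\|\epsilon_i\|_1\le C(M\delta+|g_i-\gamma_i|).\tag{A.2}$$
Define the centered part
$$\epsilon_i'(x)=\mathbb 1_{\mathcal E_i}\mathbb 1\{|x-g_i|\le\delta/a\}\big(\epsilon_i(x)-\mathbb E[\epsilon_i(x)\mid\mathcal G_i]\big).$$
There are three contributions to $\mathbb E\|\epsilon_i-\epsilon_i'\|_1$.

(i) By (A.2) and Lemma B.1, the event $\mathcal E_i^c$ contributes at most $CM\delta e^{-\lambda/6}\le C\delta e^{-\lambda/12}$.

(ii) On $\mathcal E_i$ and inside the window, truncation at $M$ changes the conditional mean by at most $\mathbb E[U_i(x)^2\mid\mathcal G_i]/M$. By Lemma 1, this region contributes at most $C\delta e^{-c\lambda}$.

(iii) On $\mathcal E_i$ and outside the window, $\Psi_i(x)=\mathbb 1\{x>\gamma_i\}$ and $|x-\gamma_i|\ge\delta/(2a)$. This region contributes at most $\Omega^{-1}\mathbb E(|X|-a^2\lambda/2)_+\le C\delta\lambda^{-p}$, since $X$ has all moments.

Hence $\mathbb E\|\epsilon_i-\epsilon_i'\|_1\le C\delta\lambda^{-p}$.

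The $\epsilon_i'$ are independent and centered. Each is bounded by $2M$ and supported on an interval of length $2\delta/a$. Applying either the triangle inequality or the Cauchy–Schwarz inequality on $I$, we get
$$\mathbb E\Big\|\frac1N\sum_i\epsilon_i'\Big\|_1\le CM\min\big\{\delta,\sqrt{\delta/N}\big\}\le C\delta e^{(a-1/2)\lambda}.\tag{A.3}$$
The last step uses $\max(1,N\delta)\ge\max(1,N/\sqrt K)\ge e^{\lambda-1}$. Thus $\mathbb E(D_1+D_2)\le C\lambda^{-p}$, and (A.1) gives the bound on the mean.

Independence across units entered this bound only in (A.3). Under the local dependence described after Theorem 1, the variance there is multiplied by at most $N_0$.

*Part III. Deviations.* By the Efron–Stein inequality, (A.2) and Lemma B.1,
$$\operatorname{Var}D_1\le\frac2{N^2\delta^2}\sum_i\mathbb E\|\epsilon_i\|_1^2\le\frac{CM^2}N.$$
By Chebyshev's inequality, $D_1+D_2$ exceeds its mean by $\lambda^{-p}$ with probability at most $C\lambda^{2p}e^{2a\lambda}/N$. This is at most $CN^{-1/2}$, because $\lambda\le1+\log N$. Now apply (A.1). □

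**Proof of Theorem 1.**

*Upper bound.* Take any $\beta_0\le\min(\beta,1)$ and put $K^*=T^{2\beta/(2\beta+1)}\Lambda^{1/(2\beta+1)}$. Since $\Lambda\le T$,
$$\Lambda\le K^*\le T,\qquad (K^*/T)^{2\beta}=\Lambda/K^*,\qquad (K^*\Lambda)^{-1/2}=r_{N,T}.$$
Choose $c_1\le s_0/4$ with $L^2(4c_1)^{2\beta}\le a$. Suppose first that $c_1K^*\ge2/a$, and let $K^\circ$ be the power of two in $(c_1K^*/2,c_1K^*]$.

If $\Lambda>1$, then $\log(N/\sqrt{K^\circ})\ge\Lambda-\frac12\log\Lambda\ge\Lambda/2$. So in all cases $\lambda_{K^\circ}\ge\min(\Lambda/2,aK^\circ)\ge c\Lambda$. Moreover,
$$L^2(4K^\circ/T)^{2\beta}\le a\Lambda/K^*\le\min\{\Lambda/(2K^\circ),a\}\le\delta_{K^\circ}^2.$$
Thus $K^\circ$ satisfies Assumption 3 and $r_{K^\circ}\le Cr_{N,T}$, so Proposition 1 applies. If instead $c_1K^*<2/a$, then $T$ is bounded. Any estimate in $I^N$ then satisfies the bound, because $r_{N,T}\ge1/T$.

*Lower bound.* Apply Lemma B.4 with
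$$N'=N,\qquad T'=T,\qquad h=(\Lambda/T)^{1/(2\beta+1)},\qquad d=c_2h^\beta,\qquad n=\lceil C_2\Lambda\rceil.$$
For small $c_2$, we have $d\le d_0$, and all the distributions involved satisfy Assumption 2. Also $Thd^2=c_2^2\Lambda$ and $Nd\le c_2e^\Lambda\sqrt\Lambda$. So the conditions of the lemma hold for large $C_2$. Finally, $d/n\asymp r_{N,T}$ and $W_p\ge W_1$. □

**Proof of Theorem 2.** For (a), give all units the same distribution. Then $\mathbb EW_1$ equals the mean absolute error for one unit, and Theorem 1 with $N=1$ applies.

For (b), put $k^*=\lceil T^{2\beta/(2\beta+1)}\Lambda^{-1/(2\beta+1)}\rceil$. Since $\Lambda=O(\log T)$, $k^*$ grows at least like a power of $T$, and
$$(k^*\Lambda)^{-1/2}\asymp(k^*/T)^\beta\asymp(T\Lambda)^{-\beta/(2\beta+1)}.$$
In both cases below, the remaining units are Pareto with EVI $\gamma_-$.

***i.*** *At least half of the units have $k_i\le k^*$.* Make these units exactly Pareto. By Rényi's representation, $\hat\gamma_i^H(k_i)$ is distributed as the mean of the logarithms of $k_i$ observations from $F_i$. It can therefore be simulated from a sample of size $k^*$.

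Apply Lemma B.4 to these units with $T'=k^*$, $h=1$, $d=\sqrt{\Lambda/k^*}$ and $n=\lceil C_2\Lambda\rceil$. Its conditions hold for large $T$ and $C_2$, since $d\to0$ and $Nd\le\Lambda e^\Lambda$. The resulting lower bound has order $d/n\asymp(k^*\Lambda)^{-1/2}$.

***ii.*** *At least half of the units have $k_i>k^*$.* We construct two priors under which the Hill estimates have exactly the same law. For $S$ uniform on $(0,1)$ and a small constant $\kappa>0$, let
$$Y_0=S^{-1},\qquad Y_1=S^{-1}\exp\{\kappa(1-S^\beta)/\beta\}.$$
For $\theta>0$, both $Y_0^\theta$ and $Y_1^\theta$ have EVI $\theta$. At tail probability $s$, the left side of (2.1) is at most $e^{\kappa s^\beta/\beta}-1$. So both satisfy (2.1) if $\kappa$ is small.

Fix $k=k_i>k^*$. Let $H_0,H_1$ be the Hill estimates from $T$ draws of $Y_0,Y_1$. When the same uniform sample is used for both, $H_0\le H_1\le(1+\kappa)H_0$. Conditioning on its $(k+1)$th smallest value $S_{(k+1)}$ gives
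$$\mathbb EH_1-\mathbb EH_0=\frac\kappa{1+\beta}\mathbb ES_{(k+1)}^\beta\ge c(k^*/T)^\beta.\tag{A.4}$$

Let $\gamma_0$ be the midpoint of $I$. Under prior $j\in\{0,1\}$, independently across these units, draw $\gamma_i$ from the law of $\gamma_0H_{1-j}$, and let $F_i$ be the law of $Y_j^{\gamma_i}$ for that value of $\gamma_i$. Raising the data to a power multiplies the Hill estimate by that power. Under both priors, $\hat\gamma_i^H(k_i)$ is therefore distributed as $\gamma_0H_0H_1$ with independent factors. Consequently $\hat{\boldsymbol\gamma}$ has the same law under both priors.

We may assume $\hat{\boldsymbol\gamma}\in I^N$. We have $W_1\ge|N^{-1}\sum_i(\hat\gamma_i-\gamma_i)|$, and by (A.4) the two prior means of $N^{-1}\sum_i\gamma_i$ differ by at least $c(k^*/T)^\beta$. Hence one of the two Bayes risks is at least half this amount.

It remains to discard panels outside the model. Since $H_0$ is a mean of $k$ standard exponentials and $\kappa$ is small, the probability that some $\gamma_i\notin I$ is at most $2Ne^{-ck^*}$. As $\mathbb EW_1^2\le C$, this event contributes at most $C(Ne^{-ck^*})^{1/2}=o((k^*/T)^\beta)$ to the Bayes risk. □

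**Proof of Proposition 2.** Put $\ell=\log(eN)\le2T$. For the upper bound we may assume that $T$ is large. Use the sorted pilots with $K=\lfloor cT^{2\beta/(2\beta+1)}\ell^{1/(2\beta+1)}\rfloor$. Lemma B.1 and a union bound give
$$\mathbb E\max_j|g_{(j)}-\gamma_{(j)}|\le\mathbb E\max_i|g_i-\gamma_i|\le C\big\{(K/T)^\beta+\sqrt{\ell/K}\big\},$$
which has the claimed order.

For the lower bound, use the family $F_{\theta,u}$ of Appendix B, with $\theta$ the midpoint of $I$, $h=(\ell/(2T))^{1/(2\beta+1)}$ and $u=\pm ch^\beta$. Compare the panel in which all units follow $F_{\theta,0}$ with the mixture in which one uniformly chosen unit follows $F_{\theta,u}$ instead. By (B.1), their chi-square divergence is at most $(e^{c^2\ell}-1)/N\le ec^2$. Depending on the sign of $u$, either $\gamma_{(N)}$ or $\gamma_{(1)}$ differs between them by an amount of order $h^\beta$. Le Cam's two-point bound completes the proof. □

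**Proof of Theorem 3.** For bounded $T$ the claim is trivial. Otherwise take $K^\circ$ from the proof of Theorem 1. Every $K\in\mathcal K$ with $K\le K^\circ$ satisfies Assumption 3. By Proposition 1, with probability at least $1-CN^{-1/2}\log T$, all these $K$ satisfy $W_p(\hat{\boldsymbol\gamma}(K),\boldsymbol\gamma)\le C_*r_K$. On this event $\hat K\ge K^\circ$, because $r_K$ is nonincreasing. The definition of $\hat K$ then gives $W_p(\hat{\boldsymbol\gamma}(\hat K),\boldsymbol\gamma)\le3C_*r_{K^\circ}\le Cr_{N,T}$. □

**Proof of Corollary 1.** On the event $W_2(\hat{\boldsymbol\gamma}(K),\boldsymbol\gamma)\le C_*r_K$, we have $|S_G(\hat{\boldsymbol\gamma}(K))-S_G(\boldsymbol\gamma)|\le C_*r_K$ for all $G$. Since $S_{G_0}(\boldsymbol\gamma)=0$, it follows that $\hat G\le G_0$.

Let $\Delta$ be the smallest gap. Any set of fewer than $G_0$ points is at distance at least $\Delta/2$ from one of the group values. Hence $S_G(\boldsymbol\gamma)\ge\Delta\sqrt\varpi/2>2C_*r_K$ for $G<G_0$, which gives $\hat G\ge G_0$. □

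## B Proofs of auxiliary lemmas

We omit the unit index. For a power series $f=\sum_nf_nw^n$, write $\|f\|_R=\sum_n|f_n|R^n$. This norm is submultiplicative.

**Lemma B.1.** *Let Assumptions 1 and 2 hold, with $4K\le s_0T$ and $\varepsilon\ge L(4K/T)^\beta$. If $\varepsilon\le1/2$, then $P(\mathcal E(\varepsilon)^c)\le4e^{-K\varepsilon^2/3}$, and $|g-\gamma|\le8\gamma_+\varepsilon$ on $\mathcal E(\varepsilon)$. If $\varepsilon>1/2$, the last inequality always holds. Under Assumption 3, for every $m\ge0$,*
$$\mathbb E\big[(1+|g-\gamma|/\delta)^m\mathbb 1_{\mathcal E^c}\big]\le C_me^{-\lambda/6}.$$

*Proof.* The case $\varepsilon>1/2$ is trivial, since $g,\gamma\in I$. Let $\varepsilon\le1/2$. The variable $q_l=\bar F(Z_{(T-lK)})$ is the $(lK+1)$th smallest of $T$ uniforms, so binomial Chernoff bounds give the probability bound.

On $\mathcal E(\varepsilon)$ we have $q_2\le3K/T$. By (2.1),
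$$\log\frac{Z_{(T-K)}}{Z_{(T-2K)}}=\gamma\log\frac{q_2}{q_1}+\gamma\log(1+\vartheta)\quad\text{for some }|\vartheta|\le\varepsilon.$$
Here $|\log(q_2/q_1)-\log2|\le3\varepsilon$ and $|\log(1+\vartheta)|\le2\varepsilon$, which gives the bound on $g$.

Under Assumption 3, it follows that $P(\mathcal E^c)\le4e^{-\lambda/3}$, and that $P(|g-\gamma|>8\gamma_+y\delta)\le4e^{-\lambda y^2/3}$ for $y\ge1$. Integration gives the moment bound. □

The next lemma is a quantitative form of Lagrange's inversion formula.

**Lemma B.2.** *Let $0<R\le2$, $0<s\le1$ and $0\le\varepsilon\le s/20$. Suppose that $(1-zw)V(w)=1+B(w)$, where $z$ is real, $|z-1|\le\varepsilon$, $B(0)=0$ and $\|B\|_R\le\varepsilon$. Then the series $\eta$ in (2.3) satisfies $\|\eta\|_{Re^{-s}}\le20\varepsilon/s$. If moreover $B$ has real coefficients and $R\ge e^s$, then $\eta(1)=\log z$.*

*Proof.* We have $w+1/V=1+f$, where
$$f=(1-z)w-(1-zw)\frac B{1+B},\qquad\|f\|_R\le10\varepsilon.$$
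For $n\ge1$, therefore,
$$|\eta_n|\le R^{-n}\frac{(1+10\varepsilon)^n-1}n\le10\varepsilon R^{-n}e^{sn/2}.$$
Summation proves the first claim.

For the second, note that $|1+f(w)|\le1+10\varepsilon<R$ on the circle $|w|=R$. Let $\langle\cdot\rangle$ denote the average over this circle. By Cauchy's formula and uniform convergence,
$$\eta(1)=-\sum_{n\ge1}\frac1n\Big\langle\Big(\frac{1+f}w\Big)^n\Big\rangle=\Big\langle\log\Big(1-\frac{1+f}w\Big)\Big\rangle.$$
The argument of the logarithm equals $(z-1/w)/(1+B(w))$. Since $\eta(1)$ is real,
$$\eta(1)=\langle\log|z-1/w|\rangle-\langle\log|1+B(w)|\rangle.$$
The first average is $\log z$, because $zR>1$. The second is zero, because $1+B$ has no zero in the closed disc and $B(0)=0$. □

**Lemma B.3.** *Let $\xi_1,\dots,\xi_K$ be i.i.d. in $\mathbb R^J$, with mean $\pi$ and $\mathbb E\|\xi_1-\pi\|_2^2\le2$. Let $P$ be a real polynomial of degree at most $J\le K/2$. Form $U$ by replacing each monomial $\pi_{j_1}\cdots\pi_{j_m}$ with the average of $\xi_{t_1,j_1}\cdots\xi_{t_m,j_m}$ over distinct $t_1,\dots,t_m$. Then $\mathbb EU=P(\pi)$ and, with $\varrho^2=4J/K$,*
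$$\mathbb EU^2\le\max\big\{|P(\pi+y)|^2:\ y\in\mathbb C^J,\ \max_j|y_j|\le\varrho\big\}.$$

*Proof.* Write $P(\pi+y)=\sum_\alpha c_\alpha y^\alpha=\sum_mA_m(y,\dots,y)$, with $A_m$ symmetric and $m$-linear. The squared Hilbert–Schmidt norm of $A_m$ is $\sum_{|\alpha|=m}c_\alpha^2\alpha!/m!$. By multilinearity,
$$U=\sum_{m=0}^J\binom Km^{-1}\sum_{t_1<\dots<t_m}A_m(\xi_{t_1}-\pi,\dots,\xi_{t_m}-\pi).$$
This is the Hoeffding decomposition, and terms with different index sets are orthogonal. So $\mathbb EU=P(\pi)$ and, by the Cauchy–Schwarz inequality,
$$\mathbb EU^2\le\sum_m\frac{2^m}{K(K-1)\cdots(K-m+1)}\sum_{|\alpha|=m}c_\alpha^2\alpha!\le\sum_\alpha c_\alpha^2\varrho^{2|\alpha|}.$$
The second step uses $\alpha!\le J^m$ and $m\le K/2$. By Parseval's identity, the last sum is the average of $|P(\pi+y)|^2$ over the torus $|y_j|=\varrho$. □

**Proof of Lemma 1.** In this proof, constants denoted by $C$ do not depend on $a$. Work on $\mathcal E$ and condition on $\mathcal G$. Put
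$$t=Z_{(T-K)},\qquad\pi_j=\bar F(te^{jg})/\bar F(t),\qquad v_j=e^j\pi_j,\qquad z=e^{1-g/\gamma}.$$
By Lemma B.1, $|z-1|\le C\delta$. Since $\delta^2\le a$, we may assume $z\le e^{\beta_0/8}$.

Applying (2.1) at $t$ gives $v_j\le2z^j$, and hence $\sum_{j\ge1}\pi_j\le2$. Applying it at $te^{(j-1)g}$, and using $L\bar F(t)^\beta\le\delta$, gives
$$|v_j-zv_{j-1}|\le zv_{j-1}\,\delta\,\pi_{j-1}^{\beta_0}\le C\delta e^{-3\beta_0j/4}.$$
So $B(w)=(1-zw)V(w)-1$ satisfies $\|B\|_R\le C\delta$ for $R=e^{\beta_0/2}$.

Given $\mathcal G$, the $K$ largest observations, in random order, are i.i.d. from $F$ conditioned to exceed $t$. Let $\xi_{l,j}$ indicate that the $l$th of them exceeds $te^{jg}$. These events are nested in $j$, so (2.5) is the substitution of Lemma B.3. Also $J\le2\lambda\le K/2$. That lemma therefore applies to $U(x)$.

*The mean.* For small $a$, Lemma B.2 with $s=\beta_0/4$ gives $\|\eta\|_{e^s}\le C\delta\le1/2$ and $\eta(1)=\log z=1-g/\gamma$. Thus
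$$\Gamma(1)=\gamma,\qquad|\Gamma(\zeta)-g|\le C\delta\quad\text{for }|\zeta|\le e^s.$$
Since $x-g$ is real, (2.2) bounds $|\Phi(\Omega(x-\Gamma(\zeta)))|$ on this disc by $e^{C\Omega\delta}=e^{Ca^3\lambda}$. Cauchy's estimates for the coefficients omitted in (2.4) yield
$$|P_x(\pi)-\Phi(\Omega(x-\gamma))|\le C\exp\{-\beta_0a^2\lambda/4+Ca^3\lambda\}.$$
For small $a$, this is the first assertion.

*The second moment.* Let $y\in\mathbb C^J$ satisfy $\max_j|y_j|\le\varrho$, and note that $\varrho\le3\delta$. Replacing $\pi_j$ by $\pi_j+y_j$ for $j\le J$ changes $B$ into
$$B'=B+(1-zw)\sum_{j\le J}e^jy_jw^j,\qquad\|B'\|_{e^{-2}}\le C\delta.$$
By Lemma B.2 with $R=e^{-2}$ and $s=1$, the corresponding series $\Gamma$ is within $C\delta$ of $g$ for $|\zeta|\le e^{-3}$. By (2.2) and Cauchy's estimates,
$$|P_x(\pi+y)|\le Ce^{3J+C\Omega\delta}\le C\exp\{3a^2\lambda+Ca^3\lambda\}\le Ce^{a\lambda/4}$$
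for small $a$. Lemma B.3 gives the second assertion. □

For the lower bounds, fix $h\in(0,1]$. For $\theta>0$ and $|u|\le1/4$, let $F_{\theta,u}$ be the following law on $(1,\infty)$. The hazard rate of $\log Z$ is $1/\theta$ until the survival probability falls to $h$, and $(1+u)/\theta$ afterwards. The EVI is $\theta/(1+u)$, and for $h=1$ the law is exactly Pareto.

At tail probability $s\le h$, the left side of (2.1) vanishes. At $s>h$ it is at most $(s/h)^{|u|}-1$, which is at most $(|u|/\beta)(s/h)^\beta$ when $|u|\le\beta$. Hence (2.1) holds whenever $|u|\le\beta\min(1,Lh^\beta)$.

Let $\mathcal L_u$ be the likelihood ratio of $T'$ observations from $F_{\theta,u}$ with respect to $F_{\theta,0}$. For one observation under $F_{\theta,0}$, the ratio equals $1$ with probability $1-h$. Otherwise it is distributed as $(1+u)e^{-uE}$, with $E$ standard exponential. Therefore
$$\mathbb E_{\theta,0}[\mathcal L_u\mathcal L_{u'}]=\Big(1+\frac{huu'}{1+u+u'}\Big)^{T'}.\tag{B.1}$$

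**Lemma B.4.** *Let $d_0=\min\{1/32,(\gamma_+-\gamma_-)/(6\gamma_+)\}$ and $0<d\le d_0$. Let $n$, $T'$ and $N'\le N$ be positive integers with*
$$64T'hd^2\le n,\qquad3+6N'd/d_0\le e^n.$$
*Consider panels in which $N'$ specified units each supply $T'$ observations from some $F_{\theta,u}$ with $0\le u\le d$ and EVI in $I$, while the other units are Pareto with EVI $\gamma_-$. For every estimator, one such panel satisfies*
$$P\Big(W_1(\hat{\boldsymbol\gamma},\boldsymbol\gamma)\ge\frac{\gamma_-N'd}{64Nn}\Big)\ge\frac17.$$

*Proof.* Let $\nu_0$ and $\nu_1$ be the laws of $dj/n$, where $j$ is $\mathrm{Bin}(n,1/2)$ conditioned to be even and odd, respectively. The difference $\nu_0-\nu_1$ is a multiple of an $n$th finite difference. Its moments of order below $n$ thus vanish, and its moment of order $j$ is at most $2d^j$ in absolute value.

The right side of (B.1) is analytic for complex $|u|,|u'|\le8d$, and is bounded there by $\exp(128T'hd^2)\le e^{2n}$. Integrate its double power series against $\nu_0-\nu_1$ in each variable. Cauchy's estimates give
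$$\mathbb E_{\theta,0}\Big(\int\mathcal L_u\,d(\nu_0-\nu_1)(u)\Big)^2\le e^{2n}\Big(2\sum_{j\ge n}8^{-j}\Big)^2\le\Big(\frac{16}7e^{-n}\Big)^2.$$
For one unit, the two mixtures are therefore within $\frac87e^{-n}$ in total variation.

Form $m=\min(N',\lfloor d_0/d\rfloor)$ cells of $n_c=\lfloor N'/m\rfloor$ units each, and make any leftover units Pareto with EVI $\gamma_-$. Then $mn_c\ge N'/2$ and $3n_c\le e^n$. Give cell $l$ the value $\theta_l=\gamma_+-3\gamma_+d(l-1)$ and an independent fair bit $\omega_l$. Its units follow $F_{\theta_l,u}$, with values of $u$ drawn independently from $\nu_{\omega_l}$.

The two possible laws of the data in a cell are within $\frac87n_ce^{-n}\le1/2$ in total variation, and the cells are independent. So any guess of $\omega_l$ is wrong with probability at least $1/4$. The number of wrong guesses is at most $m$ and has mean at least $m/4$. It is therefore at least $m/8$ with probability at least $1/7$.

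The possible EVIs $x_{l,j}=\theta_l/(1+dj/n)$ lie in the upper half of $I$ and are at least $\sigma=\gamma_-d/(2n)$ apart. Put
$$\psi_l(x)=\sum_{j=0}^n(-1)^j\big(\sigma/2-|x-x_{l,j}|\big)_+.$$
Then $\sum_i\psi_l(\gamma_i)=(-1)^{\omega_l}n_c\sigma/2$. Every combination $\sum_l\pm\psi_l$ is $1$-Lipschitz, so
$$W_1(\hat{\boldsymbol\gamma},\boldsymbol\gamma)\ge\frac1N\sum_l\Big|\sum_i\psi_l(\hat\gamma_i)-\sum_i\psi_l(\gamma_i)\Big|.$$
Guess $\omega_l$ from the sign of $\sum_i\psi_l(\hat\gamma_i)$. Each wrong guess contributes at least $n_c\sigma/(2N)$ to the right side. With probability at least $1/7$ under the prior, the loss is thus at least $mn_c\sigma/(16N)\ge\gamma_-N'd/(64Nn)$. The same then holds for some fixed panel in the support of the prior. □
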